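# Making the variance of the mean force arbitrarily small by corrugating the reaction coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient of a free energy can be computed by averaging the Lagrange multipliers of a diffusion constrained to a level set of the reaction coordinate, preferably after removing their martingale part. We ask how far the remaining variance can be lowered by moving the level sets while keeping the free energy fixed. We work in continuous time, with smooth data, over a bounded range of regular values whose level sets are compact and connected.

We prove that such a reaction coordinate, in any codimension, is a uniform limit of smooth ones with the same free energy for which the mean square error tends to zero. This holds for every fixed simulation time and from every initial condition, locally uniformly in the level, and the deformations are uniformly bi-Lipschitz. In codimension 1 we find the exact price. The change in the Fixman potential must asymptotically oscillate by at least $\beta^{-1}\operatorname{arcosh}(\tau_*+\sqrt{1+\tau_*^2})$, where $\tau_*$ is an explicit dual norm of the fluctuations of the local mean force, and this value is attained. If the martingale part is kept, the variance integrated over the levels cannot decrease in such a limit.

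## 1 Introduction

Free energy calculations rest on averages over level sets. Let $d\mu=\rho\,dx$, with $\rho=Z^{-1}e^{-\beta V}$, be a Boltzmann-Gibbs distribution in dimension $n$, and let $q=(q_1,\dots,q_N)$ be a reaction coordinate. The free energy $F$ is such that $e^{-\beta F}$ is the density of the image of $\mu$ by $q$. Its gradient, the mean force, is the average of a local mean force $f$:

$$\nabla_\alpha F(z)=\int f_\alpha\,d\mu_z,\qquad f_\alpha=v_\alpha\cdot\nabla V-\beta^{-1}\nabla\cdot v_\alpha,\qquad v_\alpha=\sum_{\gamma}G^{-1}_{\alpha\gamma}\nabla q_\gamma. \tag{1.1}$$

Here $G_{\alpha\gamma}=\nabla q_\alpha\cdot\nabla q_\gamma$, and $\mu_z$ is the conditional distribution of $\mu$ on $\Sigma(z)=\{q=z\}$. Its density with respect to the surface measure is proportional to $e^{-\beta V}(\det G)^{-1/2}$.

Ciccotti, Lelièvre and Vanden-Eijnden [5] sample $\mu_z$ with the diffusion

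$$dX_t=-P\nabla(V+V_{\rm Fix})(X_t)\,dt+\sqrt{2\beta^{-1}}\,P(X_t)\circ dW_t,\qquad V_{\rm Fix}=\frac1{2\beta}\ln\det G, \tag{1.2}$$

where $P$ is the orthogonal projector onto the tangent space of the level set and $V_{\rm Fix}$ is the Fixman potential. They show [5, Section 4.2] that the Lagrange multipliers holding $X_t$ on $\Sigma(z)$ satisfy

$$d\Lambda_{\alpha,t}=f_\alpha(X_t)\,dt-\sqrt{2\beta^{-1}}\,v_\alpha(X_t)\cdot dW_t, \tag{1.3}$$

so that $\Lambda_T/T$ converges to $\nabla F(z)$. In [5, Section 4.4] they cancel the martingale by using antithetic Brownian increments. In continuous time this leaves the estimator

$$\hat f_T=\frac1T\int_0^Tf(X_t)\,dt. \tag{1.4}$$

The error of (1.4) comes from the variation of $f$ along the level set, and it can be very large when (1.2) is metastable. But $f$ involves second derivatives of $q$, so it is sensitive to displacements of the level sets that are too small to change the physical meaning of $q$. How much of the error can be removed by such displacements, on a whole range of levels at once and without changing $F$? And what must be given in exchange?

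### 1.1 Summary of the main results

All results concern continuous time and assume smooth data and compact, connected, regular level sets (Section 1.3). In Section 2, we express the asymptotic variances of $\hat f_T$ and $\Lambda_T/T$ as transport costs.

In Section 3, we show that the error of $\hat f_T$ can be made arbitrarily small, for any $N<n$. Theorem 3.1 gives smooth reaction coordinates $q^k\to q$, with exactly the free energy $F$, such that

$$\mathbf E_x|\hat f_T-\nabla F(z)|^2\le\varepsilon_k\,(T^{-1}+T^{-2}),\qquad\varepsilon_k\to0,$$

for every $T>0$ and every starting point, locally uniformly in $z$. The spectral gap of (1.2) changes by a bounded factor only. Hidden barriers therefore remain, but the trajectory no longer needs to cross them.

In Section 4, we determine the price. Among uniformly convergent sequences with the same free energy, the integrated variance of $\Lambda_T/T$ cannot decrease in the limit, and neither can that of $\hat f_T$ under $\mathcal C^1$ convergence (Proposition 4.1). For $N=1$, Theorem 4.3 gives the least oscillation of the change in $V_{\rm Fix}$ that allows the variance of $\hat f_T$ to tend to zero.

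### 1.2 Comparison with other approaches

It is known that $v_\alpha$ in (1.1) may be replaced by any $w_\alpha$ with $w_\alpha\cdot\nabla q_\gamma=\delta_{\alpha\gamma}$ [6, 4]. A perfect choice gives zero variance, as a perfect escorting field does in nonequilibrium methods [16, 8]. These methods change the observable. We keep the estimator of [5], which only sees the normal directions, and change the level sets. Other criteria for choosing reaction coordinates aim at the accuracy of the reduced dynamics [9, 2, 15]. We have not found the present question in the literature.

The variance of free energy estimators is related to the friction metric [14, 10], which Zhong and DeWeese identified with the Wasserstein metric [17]. Lemma 2.1 is the constrained version of this fact, and we do not claim it as new. For $N=1$, exactly vanishing variance leads to the 0-Laplace equation, studied in imaging by Bal [1].

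Our construction uses corrugations in the spirit of Nash [13]. Preserving a measure by realizing them as flows of divergence-free fields is an idea of Müller and Šverák [11]. The lower bound in Theorem 4.3 adapts the arithmetic and harmonic mean bounds for composite materials [12].

### 1.3 Main assumptions and notations

The configuration space is $\mathbb R^n$, possibly with some or all coordinates periodic. The functions $V$ and $q$ are smooth, $Z<\infty$, and $1\le N<n$. We fix a bounded open set $U\subset\mathbb R^N$. We assume that, over a neighborhood of $\overline U$, the map $q$ is a proper submersion with nonempty connected level sets. We set $\Omega=q^{-1}(U)$, which is relatively compact.

The competitors form the class $\mathcal A$ of smooth maps $\tilde q$ such that:

- $\tilde q=q$ outside a compact subset of $\Omega$, and $\tilde q(\Omega)\subset U$;
- $\tilde q$ has full rank on $\Omega$ and connected level sets over $U$;
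- the free energy of $\tilde q$ is $F$.

They satisfy the same assumptions as $q$. Objects attached to $\tilde q$ carry a tilde, and those attached to $q^k$ carry a superscript $k$.

With $X_0$ distributed according to $\mu_z$, the asymptotic variances are

$$\sigma^2(q,z)=\lim_{T\to\infty}T\,\mathbf E|\hat f_T-\nabla F(z)|^2,\qquad\sigma_\Lambda^2(q,z)=\lim_{T\to\infty}T\,\mathbf E|\Lambda_T/T-\nabla F(z)|^2 .$$

We write $(a\otimes e)x=(e\cdot x)a$, $\operatorname{osc}u=\sup_\Omega u-\inf_\Omega u$, and $\mathcal T_x$ for the range of $P(x)$. A vector field $r$ is *tangent* if $Pr=r$.

## 2 The variance as a transport cost

This section rewrites both variances as minima over vector fields. Set

$$\varrho=\rho\,e^{\beta F(q)},\qquad\operatorname{div}_\varrho r=\varrho^{-1}\nabla\cdot(\varrho r).$$

By the co-area formula, $\varrho\,dx=d\mu_z\,dz$ on $\Omega$. Let $r$ be a smooth tangent field. Integrating by parts against $\chi(q)\phi$, with $\chi\in\mathcal C_c^\infty(U)$ arbitrary, gives

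$$\int r\cdot\nabla\phi\,d\mu_z=-\int\phi\,\operatorname{div}_\varrho r\,d\mu_z,\qquad z\in U. \tag{2.1}$$

On tangent fields, $\operatorname{div}_\varrho$ is thus the divergence on $\Sigma(z)$ with respect to $\mu_z$. The generator of (1.2) is $\mathcal L=\beta^{-1}\operatorname{div}_\varrho(P\nabla\,\cdot\,)$. From (1.1),

$$g_\alpha:=\beta\big(f_\alpha-\nabla_\alpha F(q)\big)=-\operatorname{div}_\varrho v_\alpha .$$

A *transport frame* for $q$ is a family of smooth vector fields $w_1,\dots,w_N$ on $\Omega$ such that

$$w_\alpha\cdot\nabla q_\gamma=\delta_{\alpha\gamma},\qquad\operatorname{div}_\varrho w_\alpha=0. \tag{2.2}$$

Its flows carry the conditional distributions onto one another. Equivalently, $w_\alpha=v_\alpha+Pw_\alpha$ and $\operatorname{div}_\varrho(Pw_\alpha)=g_\alpha$.

**Lemma 2.1** *For $z\in U$, with minima taken over transport frames,*

$$\sigma^2(q,z)=\frac2\beta\min_w\sum_\alpha\int|Pw_\alpha|^2d\mu_z,$$

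$$\sigma^2_\Lambda(q,z)=\frac2\beta\min_w\sum_\alpha\int|w_\alpha|^2d\mu_z=\sigma^2(q,z)+\frac2\beta\int\operatorname{tr}G^{-1}\,d\mu_z .$$

*A single bounded frame $w^*$ attains both minima for all $z$.*

**Proof:** The function $g_\alpha$ has mean zero on each level set, and these are compact and connected. Let $\psi_\alpha$ solve $\beta\mathcal L\psi_\alpha=g_\alpha$ with mean zero on each level set. A proper submersion is locally a product, so elliptic regularity with parameters shows that $\psi_\alpha$ is smooth near $\overline\Omega$. Then $w^*_\alpha=v_\alpha+P\nabla\psi_\alpha$ is a bounded transport frame. Itô's formula gives

$$\int_0^T\big(f_\alpha(X_t)-\nabla_\alpha F(z)\big)dt=\psi_\alpha(X_T)-\psi_\alpha(X_0)-\sqrt{2\beta^{-1}}\int_0^TP\nabla\psi_\alpha(X_t)\cdot dW_t. \tag{2.3}$$

By (1.3), the same identity holds for $\Lambda_{\alpha,T}-T\nabla_\alpha F(z)$ with $w_\alpha^*$ in the stochastic integral. Itô's isometry yields both formulas with $w=w^*$.

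Any other frame differs from $w^*$ by tangent fields with zero divergence. These are orthogonal to $v_\alpha$ pointwise, and to $P\nabla\psi_\alpha$ in $L^2(\mu_z)$ by (2.1). Hence $w^*$ is a minimizer. ∎

The variance of $\hat f_T$ is therefore small when the conditional distributions can be transported almost orthogonally to the level sets.

**Remark 2.2 (Exactly vanishing variance)** Let $N=1$. A single level $z_0$ is easy to treat. Replacing $q$ by $q+\frac12a(x)(q-z_0)^2$ near $\Sigma(z_0)$ adds $\beta^{-1}a$ to $f$ on that level, so $f$ can be made constant there. A range of levels is a different matter. After reparametrizing $q$ so that $F$ is constant, zero variance on all levels means

$$\nabla\cdot\big(\rho\,\nabla q/|\nabla q|^2\big)=0.$$

This is a quasilinear wave equation in which $q$ is the time, and its smooth solutions are locally determined by their Cauchy data [1]. One should not expect to solve it between two prescribed ends.

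## 3 Reaction coordinates with small variance

### 3.1 The main result

**Theorem 3.1** *Under the assumptions of Section 1.3, there exist $L<\infty$ and smooth $\mu$-preserving diffeomorphisms $\Phi_k$, each equal to the identity outside a compact subset of $\Omega$, with the following properties.*

*(i) $\Phi_k$ tends uniformly to the identity and $\|D\Phi_k^{\pm1}\|\le L$. The maps $q^k=q\circ\Phi_k^{-1}$ belong to $\mathcal A$ and tend uniformly to $q$.*

*(ii) For every compact $K\subset U$ there is a sequence $\varepsilon_k\to0$ such that the estimator (1.4) built from $q^k$ satisfies*

$$\mathbf E_x|\hat f^k_T-\nabla F(z)|^2\le\varepsilon_k\,(T^{-1}+T^{-2})$$

*for all $z\in K$, $x\in\Sigma^k(z)$ and $T>0$.*

*(iii) $\sigma^2(q^k,\cdot)\to0$ locally uniformly on $U$ and in $L^1(U)$.*

The map $\Phi_k$ sends $\mu_z$ to $\mu_z^k$ and is $L$-bi-Lipschitz. The Poincaré constants of these two measures thus differ by a factor of at most $L^2$.

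The theorem rests on a more precise statement. Let $w$ be a bounded transport frame and let $\mathcal S_x=\operatorname{span}(w_1(x),\dots,w_N(x))$. The projector onto $\mathcal S_x$ along $\mathcal T_x$ is $\sum_\alpha w_\alpha\otimes\nabla q_\alpha$, which is bounded. So the smallest angle between $\mathcal T_x$ and $\mathcal S_x$ has a positive infimum $\vartheta_w\le\pi/2$ over $\Omega$. Define $\omega_w\ge0$ by

$$\cosh\omega_w=\cot(\vartheta_w/2). \tag{3.1}$$

**Proposition 3.2** *Let $w$ be a bounded transport frame, $K\subset U$ a compact set and $\eta>0$. There is a smooth $\mu$-preserving diffeomorphism $\Phi$, equal to the identity outside a compact subset of $\Omega$, such that $\tilde q=q\circ\Phi^{-1}$ and $\tilde w_\alpha=(D\Phi\,w_\alpha)\circ\Phi^{-1}$ satisfy:*

*(a) $\tilde q\in\mathcal A$, $\tilde\mu_z$ is the image of $\mu_z$ by $\Phi$, and $\tilde w$ is a transport frame for $\tilde q$;*

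*(b) $\Phi$ moves points by at most $\eta$, and $\|D\Phi^{\pm1}\|\le1+\sinh\omega_w+\eta$;*

*(c) $\sum_\alpha\int|\tilde P\tilde w_\alpha|^2d\tilde\mu_z\le\eta$ for all $z\in K$;*

*(d) if $N=1$, then $\operatorname{osc}\ln(|\nabla\tilde q|/|\nabla q|)\le\omega_w+\eta$.*

We treat constant coefficients first, then the general case, and we return to Theorem 3.1 in Section 3.4.

### 3.2 The constant coefficient situation

The key fact is that two *opposite* shears both make the frame orthogonal to the level sets. One can therefore alternate between them without moving any point far.

**Lemma 3.3** *Let $\mathcal T,\mathcal S$ be complementary subspaces of $\mathbb R^n$ with principal angles $\vartheta_1,\dots,\vartheta_J\in(0,\pi/2]$, where $J=\min(\dim\mathcal T,\dim\mathcal S)$. Define $\omega_j\ge0$ and $\kappa_j$ by $\kappa_j=\cosh\omega_j=\cot(\vartheta_j/2)$. There is an orthonormal family $a_1,e_1,\dots,a_J,e_J$ such that $\kappa_ja_j+e_j\in\mathcal T$, $\kappa_ja_j-e_j\in\mathcal S$, and the matrices*

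$$M(s)=\mathrm{Id}+\sum_js_j\sinh\omega_j\;a_j\otimes e_j,\qquad s\in[-1,1]^J,$$

*satisfy $M(s)\mathcal T\perp M(s)\mathcal S$ for every $s\in\{-1,1\}^J$.*

**Proof:** The singular value decomposition gives orthonormal bases $(u_j)$ of $\mathcal T$ and $(u'_j)$ of $\mathcal S$ with $u_j\cdot u_j'=\cos\vartheta_j$ for $j\le J$, and $u_j\cdot u'_l=0$ for $j\ne l$ [3]. Let $a_j$ and $e_j$ be the unit vectors along $u_j+u_j'$ and $u_j-u_j'$. Then $u_j$ is proportional to $\kappa_ja_j+e_j$, and $u'_j$ to $\kappa_ja_j-e_j$.

The planes $\operatorname{span}(a_j,e_j)$ are mutually orthogonal and invariant under $M(s)$. The remaining basis vectors all lie in one of the two subspaces, are orthogonal to these planes, and are fixed by $M(s)$. It suffices to compute in one plane. With $t=s_j\sinh\omega_j$, the two images are $(\kappa_j+t)a_j+e_j$ and $(\kappa_j-t)a_j-e_j$. Their inner product is

$$\kappa_j^2-t^2-1=(1-s_j^2)\sinh^2\omega_j .\qquad∎$$

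### 3.3 The general situation

**Proof of Proposition 3.2:** Property (a) holds for every $\mu$-preserving $\Phi$ supported in $\Omega$. Indeed, $\tilde q$ and $q$ have the same law under $\mu$, the measure $\tilde\varrho\,dx$ is the image of $\varrho\,dx$, and (2.2) is invariant under changes of variables. Moreover, the quantity in (c) equals

$$\int R(x,D\Phi(x))\,d\mu_z(x),\qquad R(x,M)=\sum_\alpha\big|\Pi_{M\mathcal T_x}Mw_\alpha(x)\big|^2, \tag{3.2}$$

where $\Pi$ denotes orthogonal projection.

Fix a compact neighborhood $K'\subset\Omega$ of $q^{-1}(K)$. The function $R$ is smooth, hence Lipschitz on the compact set $K'\times\{\|M^{\pm1}\|\le2+\sinh\omega_w\}$. We use two small parameters, first $\delta$ and then $\epsilon$. Constants $C$ depend on neither, while the terms $O(\epsilon)$ may depend on $\delta$.

*Step 1: cells.* Cover $q^{-1}(K)$ by finitely many open balls $B_i$ of radius $\delta$, centered at points $x_i\in q^{-1}(K)$. Apply Lemma 3.3 to $\mathcal T_{x_i}$ and $\mathcal S_{x_i}$. We write $M_i(s)$ for the resulting matrices and omit the index $i$ from $a_j,e_j,\omega_j$. Note that $\omega_j\le\omega_w$. For $\delta$ small, the closed balls lie in $K'$ and two further properties hold.

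First, $Pe_j\ne0$ on $B_i$, because $|P(x_i)e_j|\ge(1+\cosh^2\omega_w)^{-1/2}$.

Second, $\mu_z(\partial B_i)=0$ for *every* $z$. The level sets have bounded curvature in $K'$, so the restriction of $|x-x_i|^2$ to each of them has positive definite Hessian in $\overline{B_i}$. Its critical points are therefore isolated. Away from them, $\partial B_i\cap\Sigma(z)$ is a hypersurface of $\Sigma(z)$.

Consequently, the disjoint open sets $Q_i=B_i\setminus\bigcup_{l<i}\overline{B_l}$ have total $\mu_z$-measure one for every $z\in K$. Take smooth compactly supported cutoffs increasing to their indicator functions. Dini's theorem gives $\chi_i\in\mathcal C_c^\infty(Q_i;[0,1])$ such that

$$\int\Big(1-\sum_i\chi_i\Big)d\mu_z\le\delta,\qquad z\in K. \tag{3.3}$$

*Step 2: the diffeomorphism.* By smoothing a symmetric square wave and integrating twice, choose a smooth 1-periodic function $h$ with

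$$|h''|\le1,\qquad\int_0^1(1-h''^2)\le\delta.$$

On $Q_i$, set $y_j=e_j\cdot(x-x_i)/\epsilon$ and

$$\xi=\frac{\epsilon^2}{\rho}\sum_j\sinh\omega_j\,\big(a_j\,\partial_{e_j}-e_j\,\partial_{a_j}\big)\big(\rho\,\chi_i\,h(y_j)\big).$$

Set $\xi=0$ outside the cells. Then $\nabla\cdot(\rho\xi)=0$, so the time-one flow $\Phi$ of $\xi$ preserves $\mu$. It also preserves each $Q_i$.

Since $\partial_{a_j}y_j=0$, we have

$$\xi=\sum_j\Big(\epsilon\sinh\omega_j\,\chi_i\,h'(y_j)\,a_j+\epsilon^2h(y_j)\,b_j\Big),$$

with smooth fields $b_j$ independent of $\epsilon$. Hence $\xi=O(\epsilon)$, $e_l\cdot\xi=O(\epsilon^2)$ for all $l$, and

$$D\xi=A+O(\epsilon),\qquad A(x)=M_i(s(x))-\mathrm{Id},\qquad s_j(x)=\chi_i(x)h''(y_j).$$

Along a trajectory of duration one, both $x$ and the phases $y_j$ move by $O(\epsilon)$. So $A$ is constant along it up to $O(\epsilon)$. Since $A^2=0$, the linearized flow equation and Gronwall's lemma give

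$$D\Phi(x)=M_i(s(x))+O(\epsilon),\qquad x\in Q_i. \tag{3.4}$$

As $(\mathrm{Id}+A)^{-1}=\mathrm{Id}-A$ and $\|A\|\le\sinh\omega_w$, property (b) holds for small $\epsilon$.

*Step 3: proof of (c).* By Lemma 3.3, $R(x_i,M_i(s))=0$ when all $s_j=\pm1$. We also have $1-|s_j|\le1-\chi_i+\chi_i(1-h''(y_j)^2)$. The Lipschitz bound on $R$ and (3.4) then give, on $Q_i$,

$$R(x,D\Phi(x))\le C\Big(\delta+1-\chi_i+\sum_j\chi_i\big(1-h''(y_j)^2\big)\Big)+O(\epsilon). \tag{3.5}$$

Write $1-h''^2=c+\Theta'$, with $0\le c\le\delta$ and $\Theta$ periodic. The tangent field $u=Pe_j/|Pe_j|^2$ is smooth on $B_i$ and satisfies $u\cdot e_j=1$. By (2.1),

$$\int\chi_i\,\Theta'(y_j)\,d\mu_z=\epsilon\int\chi_i\,u\cdot\nabla\big(\Theta(y_j)\big)d\mu_z=-\epsilon\int\Theta(y_j)\operatorname{div}_\varrho(\chi_iu)\,d\mu_z=O(\epsilon),$$

uniformly in $z\in K$. Integrating (3.5), summing over $i$ and using (3.3), we find that (3.2) is at most $C\delta+O(\epsilon)$ on $K$.

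*Step 4: proof of (d).* Let $N=1$. Then $J=1$, and we drop the index $j$. The vector $\nabla q(x_i)$ lies in $\operatorname{span}(a,e)$ and is orthogonal to $\kappa a+e$, so it is proportional to $a-\kappa e$. With $t=s\sinh\omega$,

$$M_i(s)^{-T}(a-\kappa e)=a-(\kappa+t)e.$$

Since $\nabla\tilde q\circ\Phi=D\Phi^{-T}\nabla q$, the ratio $|\nabla\tilde q|^2/|\nabla q|^2$ on $Q_i$ is within $C\delta+O(\epsilon)$ of

$$\frac{1+(\kappa+t)^2}{1+\kappa^2}\in[\Gamma_-(\omega),\Gamma_+(\omega)],\qquad\Gamma_\pm(\omega)=\frac{1+e^{\pm2\omega}}{1+\cosh^2\omega}.$$

The inclusion holds because $\kappa+t\in[e^{-\omega},e^{\omega}]$.

These intervals increase with $\omega$. Clearly $\Gamma_-$ decreases. With $y=e^{2\omega}$ we have $\Gamma_+=4y(1+y)/(y^2+6y+1)$, whose derivative in $y$ has the sign of $5y^2+2y+1>0$. Outside the cells the ratio equals $1=\Gamma_\pm(0)$.

On all of $\Omega$, the ratio is thus within $C\delta+O(\epsilon)$ of $[\Gamma_-(\omega_w),\Gamma_+(\omega_w)]$. Finally, $\Gamma_+(\omega_w)/\Gamma_-(\omega_w)=e^{2\omega_w}$. Choosing $\delta$ and then $\epsilon$ small proves (b), (c) and (d) together. ∎

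### 3.4 Arbitrary initial conditions

**Proof of Theorem 3.1:** Apply Proposition 3.2 with $w=w^*$, $\eta=1/k$, and increasing compact sets whose interiors exhaust $U$. This gives (i), and uniformly bounded transport frames $w^k$ for $q^k$. By Lemma 2.1, $\sigma^2(q^k,\cdot)$ is uniformly bounded on $U$ and tends to zero locally uniformly, which is (iii).

To prove (ii), fix $k$, $z\in K$ and a component $\alpha$. We work on $\Sigma^k(z)$ with the measure $\mu^k_z$ and drop the indices. Constants do not depend on $k$ or $z$. Let $r=P^kw^k_\alpha$. It is uniformly bounded and small in $L^2$, so $\|r\|_{L^{4n}}\le d_k$ with $d_k\to0$ independent of $z\in K$.

After pulling back by $\Phi_k$, the operator $\beta\mathcal L$ becomes a divergence form operator on $(\Sigma(z),\mu_z)$ whose coefficient matrix has eigenvalues in $[L^{-2},L^2]$. These manifolds form a compact smooth family. Let $b$ be a smooth tangent field, $c$ a smooth function with mean $\bar c$, and $u$ the mean-zero solution of

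$$\beta\mathcal Lu=\operatorname{div}_\varrho b+c-\bar c.$$

The energy estimate, the Poincaré inequality and the De Giorgi-Moser local boundedness theorem [7, Theorem 8.17] give

$$\|u\|_\infty\le C\big(\|b\|_{L^{2n}}+\|c\|_{L^{2n}}\big). \tag{3.6}$$

When the level sets are curves, the energy estimate alone suffices.

The function $\psi$ of Lemma 2.1 solves $\beta\mathcal L\psi=\operatorname{div}_\varrho r$, so $\|\psi\|_\infty\le Cd_k$. Next,

$$\beta\mathcal L(\psi^2)=2\operatorname{div}_\varrho(\psi r)-2r\cdot\nabla\psi+2|P\nabla\psi|^2\ge2\operatorname{div}_\varrho(\psi r)-|r|^2+|P\nabla\psi|^2 .$$

Take $b=-2\psi r$ and $c=|r|^2$ in (3.6). Then $\|u\|_\infty\le Cd_k^2$, $\bar c\le d_k^2$, and

$$|P\nabla\psi|^2\le\beta\mathcal L(\psi^2+u)+\bar c .$$

By Dynkin's formula, for every starting point $x$,

$$\mathbf E_x\int_0^T|P\nabla\psi(X_t)|^2dt\le C(1+T)\,d_k^2 .$$

Inserting this and the bound on $\psi$ in (2.3) gives (ii) with $\varepsilon_k=Cd_k^2$. ∎

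The proof applies unchanged if the starting frame depends on $k$ and remains uniformly bounded.

## 4 The price of the variance reduction

### 4.1 Two situations without gain

**Proposition 4.1** *Let $q^k\in\mathcal A$ tend uniformly to $q$. Then*

$$\liminf_k\int_U\sigma_\Lambda^2(q^k,z)\,dz\ge\int_U\sigma_\Lambda^2(q,z)\,dz .$$

*If moreover $\nabla q^k\to\nabla q$ in measure and the matrices $(G^k)^{-1}$ are uniformly bounded on $\Omega$, the same inequality holds for $\sigma^2$.*

The deformation in Theorem 3.1 thus moves the variance into the martingale part of (1.3), which is the part that the antithetic scheme cancels. The proof uses the stability of (2.2) under weak limits.

**Lemma 4.2** *Let $q^k\in\mathcal A$ tend uniformly to $q$, and let $w^k$ be transport frames for $q^k$ converging weakly in $L^2(\Omega)$ to $w$. Then $\nabla\cdot(\varrho w_\alpha)=0$ in the sense of distributions, and $w_\alpha\cdot\nabla q_\gamma=\delta_{\alpha\gamma}$ almost everywhere.*

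**Proof:** The weights $\varrho^k=\rho e^{\beta F(q^k)}$ tend uniformly to $\varrho$, which gives the first claim. For $\phi\in\mathcal C^\infty_c(\Omega)$,

$$\delta_{\alpha\gamma}\int\phi\,\varrho^k=-\int q^k_\gamma\,w^k_\alpha\cdot\nabla\phi\;\varrho^k\longrightarrow-\int q_\gamma\,w_\alpha\cdot\nabla\phi\;\varrho=\int\phi\,w_\alpha\cdot\nabla q_\gamma\;\varrho .\qquad∎$$

**Proof of Proposition 4.1:** Assume the lower limit is finite and pass to a subsequence realizing it. The weights $\varrho^k$ are uniformly bounded below. By Lemma 2.1, the optimal frames of $q^k$ are then bounded in $L^2(\Omega)$. Let $w$ be a weak limit point.

By Lemma 4.2, $r_\alpha=w_\alpha-w^*_\alpha$ is tangent and $\nabla\cdot(\varrho r_\alpha)=0$. For $\chi\in\mathcal C_c^\infty(U)$,

$$\int\chi(q)\,r_\alpha\cdot w^*_\alpha\;\varrho=\int r_\alpha\cdot\nabla\big(\chi(q)\psi_\alpha\big)\,\varrho=0 .$$

Letting $\chi$ increase to $1$ gives $\int_\Omega|w_\alpha|^2\varrho\ge\int_\Omega|w^*_\alpha|^2\varrho$. Weak lower semicontinuity proves the first claim.

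Under the additional assumptions, $\int_\Omega\operatorname{tr}(G^k)^{-1}\varrho^k\to\int_\Omega\operatorname{tr}G^{-1}\varrho$ by dominated convergence. The second claim follows from Lemma 2.1. ∎

### 4.2 The codimension 1 situation: a sharp threshold

Let $N=1$. By Proposition 4.1, the gradient has to oscillate, and we now determine by how much. The quantity

$$\omega(\tilde q)=\operatorname{osc}\ln\frac{|\nabla\tilde q|}{|\nabla q|}=\beta\operatorname{osc}\big(\tilde V_{\rm Fix}-V_{\rm Fix}\big)$$

measures the roughness that the deformation adds to the potential in (1.2). Define

$$\tau(z)=\sup\Big\{\beta\int\big(f-F'(z)\big)\phi\,d\mu_z\ :\ \phi\in\mathcal C^\infty(\Sigma(z)),\ \int\frac{|P\nabla\phi|}{|\nabla q|}\,d\mu_z\le1\Big\},$$

and set

$$\tau_*=\sup_{z\in U}\tau(z),\qquad\omega_*=\operatorname{arcosh}\Big(\tau_*+\sqrt{1+\tau_*^2}\Big).$$

**Theorem 4.3** *Let $N=1$, under the assumptions of Section 1.3.*

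*(i) If $q^k\in\mathcal A$ tends uniformly to $q$ and $\int_U\sigma^2(q^k,z)\,dz\to0$, then $\liminf_k\omega(q^k)\ge\omega_*$.*

*(ii) The sequence in Theorem 3.1 can be chosen so that $\omega(q^k)\to\omega_*$.*

In particular, for each $\omega<\omega_*$, the integrated variance is bounded away from zero among the $\tilde q\in\mathcal A$ that are uniformly close enough to $q$ and satisfy $\omega(\tilde q)\le\omega$.

For a field $w$ with $w\cdot\nabla q=1$, the number $|Pw|\,|\nabla q|$ is the slope of $w$ relative to the normal. The next lemma, proved in Appendix A, identifies $\tau_*$ as the best uniform bound on this slope. Applied to $w^*$, it also shows that $\tau_*<\infty$.

**Lemma 4.4** *(a) If $w\in L^\infty(\Omega)$ satisfies (2.2) in the weak sense, then $\tau_*\le\operatorname{ess\,sup}|Pw|\,|\nabla q|$.*

*(b) For every $\tau>\tau_*$ there is a smooth solution $w$ of (2.2) with $|Pw|\,|\nabla q|\le\tau$ on $\Omega$.*

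**Proof of Theorem 4.3:** We begin with (i). Let $\omega>0$ be such that $\omega(q^k)\le\omega$ along a subsequence, and set $\kappa=\cosh\omega>1$. We must show that $\omega\ge\omega_*$.

The ratio $|\nabla q^k|/|\nabla q|$ takes the value 1 somewhere in $\Omega$. Hence there are constants $\lambda_k\in[e^{-\omega/2},e^{\omega/2}]$ such that the fields

$$E_k=\frac{\nabla q^k}{\lambda_k|\nabla q|},\qquad H_k=\frac{E_k}{|E_k|^2}=\lambda_k|\nabla q|\,v^k$$

satisfy $e^{-\omega}\le|E_k|^2\le e^{\omega}$. In particular,

$$|E_k|^2+|E_k|^{-2}\le2\kappa. \tag{4.1}$$

After extraction, $\lambda_k\to\lambda$ and $v^k\rightharpoonup w$ weakly-$*$ in $L^\infty$. By Lemma 2.1 and the hypothesis on the variance, $v^k$ differs from the optimal frame of $q^k$ by a field tending to zero in $L^2(\Omega)$. Lemma 4.2 shows that $w$ satisfies (2.2) weakly. The weak limits of $E_k$ and $H_k$ are

$$E=\frac{\nabla q}{\lambda|\nabla q|},\qquad H=\lambda|\nabla q|\,w.$$

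They satisfy $E\cdot H=1$ and

$$p:=|E|\,|H|=\sqrt{1+|Pw|^2|\nabla q|^2}\ge1 .$$

Let $\xi,\zeta$ be constant vectors with $|\xi|=|\zeta|$. Expanding

$$0\le\Big|\frac{E_k}{|E_k|}-|E_k|\,\xi-\frac{\zeta}{|E_k|}\Big|^2$$

and using (4.1), we get

$$2E_k\cdot\xi+2H_k\cdot\zeta\le1+2\kappa|\xi|^2+2\,\xi\cdot\zeta. \tag{4.2}$$

This inequality is linear in $(E_k,H_k)$, so it passes to the weak limit. Using a countable dense set of pairs, we find that at almost every point it holds for $(E,H)$ and all $\xi,\zeta$ of equal length.

At such a point, let $\hat E,\hat H$ be the unit vectors along $E,H$, so that $\hat E\cdot\hat H=1/p$. For $s>0$, take

$$\xi=s(\kappa\hat E-\hat H),\qquad\zeta=s(\kappa\hat H-\hat E),\qquad d=\kappa-1/p>0.$$

The left side of (4.2) is $2sd(|E|+|H|)\ge4sd\sqrt p$. The right side is $1+2s^2(\kappa^2-1)d$. The choice $s=\sqrt p/(\kappa^2-1)$ gives $2pd\le\kappa^2-1$, that is, $p\le\frac12(\kappa+\kappa^{-1})$. Therefore

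$$|Pw|\,|\nabla q|\le\tfrac12(\kappa-\kappa^{-1})\quad\text{almost everywhere.}$$

By Lemma 4.4(a), $\tau_*\le\frac12(\kappa-\kappa^{-1})$. This is equivalent to $\kappa\ge\tau_*+\sqrt{1+\tau_*^2}$, and (i) follows.

For (ii), Lemma 4.4(b) provides uniformly bounded transport fields with slope at most $\tau_*+1/k$. The angle $\vartheta$ between such a field $w$ and the level set satisfies $\cot\vartheta=|Pw|\,|\nabla q|$. Since

$$\cot(\vartheta/2)=\cot\vartheta+\sqrt{1+\cot^2\vartheta},$$

the numbers $\omega_w$ defined by (3.1) have upper limit at most $\omega_*$. Use these fields in the proof of Theorem 3.1. Proposition 3.2(d) gives $\limsup_k\omega(q^k)\le\omega_*$, and (i) gives the reverse inequality. ∎

### 4.3 An example and some remarks

On $\mathbb R\times(\mathbb R/\mathbb Z)$, take $q=x_1$ and

$$V=V_0(x_1)+V_1(x_2-cx_1),$$

with $V_0$ confining, $V_1$ periodic, and both smooth. The wells of $V_1$ form channels of slope $c$. The solutions of (2.2) are

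$$w=\big(1,\ c-b(x_1)\,e^{\beta V_1(x_2-cx_1)}\big),$$

with $b$ an arbitrary smooth function. Minimizing the second component in $L^2(\mu_z)$ and in $L^\infty$ gives, with $Z_\pm=\int_0^1e^{\pm\beta V_1}$,

$$\sigma^2(q,z)=\frac{2c^2}\beta\Big(1-\frac1{Z_+Z_-}\Big),\qquad\tau_*=|c|\tanh\Big(\frac\beta2(\max V_1-\min V_1)\Big).$$

For $c=1$ we have $\tau_*<1$, hence $e^{\omega_*}<4.62$. Whatever the barriers of $V_1$, the variance can be made arbitrarily small while $|\nabla\tilde q|$ varies by less than this factor.

**Remark 4.5 (Computational cost)** Suppose that $\sigma^2(q,\cdot)$ is not identically zero. For the sequence of Theorem 3.1, the matrices $(G^k)^{-1}$ are uniformly bounded, so Proposition 4.1 keeps $\|\nabla(q^k-q)\|_{L^2}$ away from zero for large $k$. Since

$$\|\nabla(q^k-q)\|^2_{L^2}\le\|q^k-q\|_\infty\,\|\Delta(q^k-q)\|_{L^1},$$

the second derivatives must blow up, and projection schemes will need smaller time steps. The construction also starts from a transport frame, which requires knowledge of $F$. We therefore claim no faster algorithm. The results do bear on the selection of reaction coordinates: the variance of (1.4) has infimum zero in every uniform neighborhood of $q$ in $\mathcal A$, so minimizing it says nothing about where the level sets should lie unless their roughness is also controlled.

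**Remark 4.6 (Higher codimension)** For $N\ge2$, Proposition 3.2 bounds the distortion that suffices, but we do not know the sharp analogue of $\omega_*$.

## A The proof of Lemma 4.4

Recall that $g=\beta(f-F'(q))$, and that $w=v+r$ solves (2.2) exactly when $r$ is tangent and $\operatorname{div}_\varrho r=g$.

**Proof of (a):** Let $\tau$ be the essential supremum of $|r|\,|\nabla q|$. Test the equation for $r$ with $\chi(q)\phi$, where $\chi\in\mathcal C_c^\infty(U)$ is nonnegative and $\phi$ is smooth. This gives

$$\int_U\chi(z)\int g\phi\,d\mu_z\,dz=-\int_\Omega\chi(q)\,r\cdot\nabla\phi\;\varrho\le\tau\int_U\chi(z)\int\frac{|P\nabla\phi|}{|\nabla q|}\,d\mu_z\,dz .$$

Both inner integrals are continuous in $z$. The inequality therefore holds on each level, and $\tau(z)\le\tau$. ∎

**Proof of (b):** Fix $z_0\in U$ and work first on $\Sigma(z_0)$. The functional $P\nabla\phi\mapsto-\int g\phi\,d\mu_{z_0}$ is well defined, because $\Sigma(z_0)$ is connected and $g$ has mean zero. It has norm $\tau(z_0)$ on a subspace of the tangent fields in $L^1(|\nabla q|^{-1}\mu_{z_0})$. The Hahn-Banach theorem gives a bounded tangent field $r$ with $|r|\,|\nabla q|\le\tau(z_0)$ and $\operatorname{div}_\varrho r=g$ weakly.

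To smooth $r$, let $(\theta_l)$ be a finite partition of unity subordinate to charts of $\Sigma(z_0)$. Let $m_l$ be the density of $\mu_{z_0}$ in the $l$-th chart and $j_\epsilon$ a nonnegative mollifier. Set, componentwise in each chart,

$$r_\epsilon=\sum_lm_l^{-1}\big[(m_l\theta_lr)*j_\epsilon\big].$$

The metric, $|\nabla q|$, $m_l$ and $\theta_l$ are uniformly continuous, so $|r_\epsilon|\,|\nabla q|\le\tau(z_0)+o(1)$ uniformly. Convolution commutes with the Euclidean divergence, and $\operatorname{div}_\varrho(\theta_lr)=\theta_lg+r\cdot\nabla\theta_l$ is bounded. Hence $\operatorname{div}_\varrho r_\epsilon\to g$ in $L^{2n}$.

Solve $\beta\mathcal Lu_\epsilon=g-\operatorname{div}_\varrho r_\epsilon$ with mean zero. The $W^{2,2n}$ elliptic estimate and Sobolev embedding give $P\nabla u_\epsilon\to0$ uniformly. For small $\epsilon$, the smooth field $r_\epsilon+P\nabla u_\epsilon$ thus has divergence $g$ and slope strictly less than $\tau$.

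Extend this field to a smooth tangent field $r'$ on $\Omega$. Add $P\nabla u$, where $\beta\mathcal Lu=g-\operatorname{div}_\varrho r'$ and $u$ has mean zero on each level. The correction is smooth and vanishes on $\Sigma(z_0)$. The resulting field has divergence $g$ on $\Omega$ and, by continuity, slope less than $\tau$ on all levels near $z_0$.

Finally, combine these fields using a locally finite partition of unity in the variable $z$. Multiplication by a function of $q$ commutes with $\operatorname{div}_\varrho$ on tangent fields, and the bound on the slope is convex. The sum is a smooth tangent field $r$ on $\Omega$ with $\operatorname{div}_\varrho r=g$ and $|r|\,|\nabla q|\le\tau$. Then $w=v+r$ is the required solution. ∎
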